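# Sharp Measurement Thresholds for Rescaled Matching Pursuit with Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many random measurements the Rescaled Matching Pursuit (RMP) of Li and Ye needs for a fixed $k$-sparse signal in $\mathbb R^d$. We leave the iteration unchanged and stop it when the relative residual falls below $\varepsilon$. For admissible matrices of order $2k$ with squared column norms at most $3/2$, we show that $O(k\log(ed/k)+k\log\log(e/\varepsilon))$ measurements give stable recovery, with failure probability exponentially small in the number of measurements. If $\varepsilon$ is small compared with the relative size of the least nonzero entry, the $k$ largest coefficients identify the support. When $k\to\infty$, $d/k\to\infty$ and $\log\log(e/\varepsilon)=o(\log(d/k))$, we prove that $\alpha k\log(d/k)$ noiseless Gaussian or Bernoulli measurements suffice for every $\alpha>2$. For Gaussian matrices and nonzero entries of equal magnitude, recovery fails for every $\alpha<2$. We also find the Gaussian thresholds for random coefficients at fixed accuracy and, for equal magnitudes, under the original stopping rule.

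**Keywords:** sparse recovery; rescaled matching pursuit; admissible matrix; phase transition; chaining

**MSC:** 41A65; 41A25; 94A12

## 1. Introduction

Compressed sensing seeks to reconstruct a sparse vector from a small number of linear measurements. Let $x\in\mathbb R^d$ have support $S$ with $\#S=k\ge1$, and put $x_{\min}=\min_{j\in S}|x_j|$. We observe

$$f=\Phi x+z,\tag{1}$$

where $\Phi$ is a random $N\times d$ matrix with columns $\varphi_1,\dots,\varphi_d$, and $z$ is noise. Both $x$ and $z$ are fixed before $\Phi$ is drawn. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\Phi_T$, $x_T$ for restrictions to an index set $T$. Logarithms are natural. We call $x$ *flat* if its nonzero entries have equal magnitude.

The standard benchmark is basis pursuit (BP). For Gaussian matrices and very sparse signals, its threshold for exact recovery is $N\sim2k\log(d/k)$ [1].

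Greedy algorithms are a simpler alternative. Tropp and Gilbert [2] analyzed Orthogonal Matching Pursuit (OMP) for the following class of matrices.

**Definition 1.** The matrix $\Phi$ is *admissible of order $s$* if there are constants $C_3,C_4>0$ such that:

(M1) its columns are independent;

(M2) $\mathbb E\|\varphi_j\|^2=1$ for all $j$;

(M3) $\operatorname{Prob}\{|\langle\varphi_j,u\rangle|\ge t\}\le2e^{-C_3Nt^2}$ for all $j$, all unit vectors $u$ and all $t>0$;

(M4) each $N\times s$ submatrix has least singular value at least $1/2$ with probability at least $1-e^{-C_4N}$.

Condition (M3) is usually stated for finite sequences of vectors, which is equivalent by the union bound. The main examples are *Gaussian* and *Bernoulli* matrices. Their entries are independent with law $\mathcal N(0,1/N)$ or uniform on $\{\pm N^{-1/2}\}$, respectively, and both satisfy (M3) with $C_3=1/2$.

By [2], OMP finds $S$ from $O(k\log d)$ admissible measurements. Fletcher and Rangan [3] refined this to $(2+o(1))k\log(d-k)$ in the Gaussian case. Zhang's theorem [4] on OMP with $O(k)$ iterations gives the order $k\log(d/k)$, without a sharp constant. Livshitz and Temlyakov [5] reduced the number of iterations for random signals.

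Less is known when the orthogonal projection is omitted. Plain matching pursuit converges exponentially under a coherence condition [6], which for Gaussian matrices requires at least order $k^2$ measurements. Under sparse eigenvalue conditions, polynomial rates were obtained in [7]. The recent preprint [8] studies the competition between signal columns and Gaussian noise columns in high-dimensional boosting.

Li and Ye [9] adapted Petrova's rescaled pure greedy algorithm [10] to sparse recovery. The resulting RMP, recalled in Section 2, projects onto a single line at each step. Their main result is the following.

**Theorem 1** ([9], Theorem 6)**.** *Let $\Phi$ be admissible of order $k$ and let $z=0$. If the RMP collects $k$ distinct indices in $L$ iterations, then they form $S$ with probability exceeding $1-4L(d-k)e^{-cN/k}$.*

This requires $N$ of order $k\log(Ld)$ and gives no bound on $L$. We improve it in three ways. In the first two, the RMP is stopped at relative residual $\varepsilon$, and its $k$ largest coefficients estimate $S$.

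- For admissible matrices of order $2k$ with $\|\varphi_j\|^2\le3/2$, it suffices that $N\ge Ck[\log(ed/k)+\log\log(e/\varepsilon)]$. The failure probability is $O(e^{-cN})$, noise of norm at most $\varepsilon\|f\|/2$ is allowed, and the algorithm stops after $O(k\log(e/\varepsilon))$ iterations.
- Suppose that $z=0$, $k\to\infty$, $d/k\to\infty$ and $\log\log(e/\varepsilon)=o(\log(d/k))$. Then every constant greater than $2$ in front of $k\log(d/k)$ suffices for Gaussian and Bernoulli matrices. The support is found exactly if $\varepsilon\le x_{\min}/(2\|x\|)$. The constant $2$, which is that of BP, is sharp for Gaussian matrices and flat signals.
- With the stopping rule of [9], the noiseless Gaussian threshold for flat signals is $2k\log d$, as $k\to\infty$ with $k\le d/2$.

For $k=d^\gamma$ with $0<\gamma<1$, the second result improves the OMP bound of [3] by the factor $1-\gamma$, although the RMP performs no orthogonalization.

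In Section 2, we recall the algorithm and prove a continuity estimate for its residuals. In Section 3, we treat admissible matrices. In Section 4, we obtain the sharp thresholds, including one for random coefficients. Section 5 concludes the paper.

## 2. The RMP Algorithm and Its Residuals

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$.

**Rescaled Matching Pursuit (RMP)**

**Input:** $\Phi$, $f$, $k$ and, for Rule B, a tolerance $\varepsilon\in(0,1)$.

**Step 1:** Put $x^0=0$, $f_0=0$, $r_0=f$ and $\Lambda_0=\emptyset$.

**Step 2:** For $m\ge1$, let $i_m$ be the least index maximizing $|\langle r_{m-1},\varphi_j\rangle|$. Put

$$\theta_m=\langle r_{m-1},\varphi_{i_m}\rangle,\qquad \widehat f_m=f_{m-1}+\theta_m\varphi_{i_m},\qquad s_m=\langle f,\widehat f_m\rangle/\|\widehat f_m\|^2,$$

with $s_m=1$ if $\widehat f_m=0$. Then update

$$x^m=s_m(x^{m-1}+\theta_me_{i_m}),\quad f_m=\Phi x^m,\quad r_m=f-f_m,\quad \Lambda_m=\Lambda_{m-1}\cup\{i_m\}.$$

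**Output (Rule A, from [9]):** Stop when $\#\Lambda_m=k$ and return $\Lambda_m$.

**Output (Rule B):** Stop at $M=\min\{m:\|r_m\|<\varepsilon\|f\|\}$. Return $x^M$ and the set $\widehat S$ of its $k$ largest entries in magnitude.

We say that $i_{t+1}$ is selected *at time $t$*. The *run on $J$* is the same iteration, with the same $f$, using only the columns indexed by $J$. It coincides with the full run for as long as the latter selects only indices in $J$.

Write $\rho_m=\|r_m\|$ and $\mu_m=\max_j|\langle r_m,\varphi_j\rangle|=|\theta_{m+1}|$. Since rescaling is an orthogonal projection,

$$\langle r_m,f_m\rangle=0,\qquad \rho_{m+1}^2\le\|f-\widehat f_{m+1}\|^2=\rho_m^2-(2-\|\varphi_{i_{m+1}}\|^2)\mu_m^2.\tag{2}$$

In particular, if $\|\varphi_{i_{m+1}}\|^2\le3/2$ and $\mu_m\ge\beta\rho_m$ for some $\beta>0$, then

$$\rho_{m+1}\le e^{-\beta^2/4}\rho_m,\qquad \mu_m\le\frac4\beta(\rho_m-\rho_{m+1}).\tag{3}$$

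The residuals of OMP have orthogonal increments, which underlies the Brownian motion analysis in [3]. The RMP lacks this property, and we use the following estimate instead. It adapts a device from Jones's convergence proof for projection pursuit [11]. The additional difficulty is that products of the factors $s_m$ are not bounded a priori.

**Theorem 2.** *Let $0\le a\le b$. Suppose that $\mu_l>0$ and $\|\varphi_{i_{l+1}}\|^2\le3/2$ for all $l<b$. Then*

$$\|r_a-r_b\|^2\le2(\rho_a^2-\rho_b^2)+4\max(\mu_a,\mu_b)\sum_{l=a}^{b-1}\mu_l .$$

**Proof of Theorem 2:** By (2), $\rho_m<\rho_0$ for $1\le m\le b$, so $f_m\neq0$ and $s_m\ne0$. Put $P_0=1$ and $P_m=s_1\cdots s_m$. Then

$$f_{l+1}/P_{l+1}=f_l/P_l+\theta_{l+1}\varphi_{i_{l+1}}/P_l.$$

Choose $n\in\{a,\dots,b\}$ minimizing $|P_n|$. Summing from either endpoint gives

$$f_n=\frac{P_n}{P_a}f_a+\sum_{l=a}^{n-1}\frac{P_n}{P_l}\theta_{l+1}\varphi_{i_{l+1}}=\frac{P_n}{P_b}f_b-\sum_{l=n}^{b-1}\frac{P_n}{P_l}\theta_{l+1}\varphi_{i_{l+1}}.$$

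All ratios have modulus at most one. Since $r_a\perp f_a$ and $r_b\perp f_b$,

$$|\langle r_a,f_n\rangle|\le\mu_a\sum_{l=a}^{n-1}\mu_l,\qquad |\langle r_b,f_n\rangle|\le\mu_b\sum_{l=n}^{b-1}\mu_l.$$

For any $t$, the identity $\langle r_t,f\rangle=\rho_t^2$ gives

$$\|r_t-r_n\|^2=\rho_n^2-\rho_t^2+2\langle r_t,f_n\rangle.$$

Add these identities for $t=a$ and $t=b$. The result follows from $\rho_n\le\rho_a$ and $\|r_a-r_b\|^2\le2\|r_a-r_n\|^2+2\|r_b-r_n\|^2$. $\square$

## 3. Recovery from Admissible Measurements

For $\lambda>0$, define

$$p_\varepsilon(\lambda)=C_0(1+\lambda)^2e^{-\lambda}\log(e/\varepsilon),$$

where $C_0\ge e^3$ is a sufficiently large absolute constant. Our main estimate allows the RMP to select up to $q-1$ wrong indices.

**Theorem 3.** *Let $\Phi$ satisfy (M1) and (M3). Fix an integer $1\le q\le d-k$ and numbers $\varepsilon\in(0,1)$, $\sigma\in(0,1]$, $\xi\in[0,1)$. Put $\beta=\sigma\sqrt{(1-\xi^2)/(k+q-1)}$. Let $G$ be the event that*

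- *$\|\varphi_j\|^2\le3/2$ for all $j$;*
- *$\sigma_{\min}(\Phi_T)\ge\sigma$ whenever $T\supset S$ and $\#T<k+q$;*
- *$\|z\|\le\xi\varepsilon\|f\|$.*

*Outside an event of probability at most $\binom{d-k}{q}p_\varepsilon(C_3N\beta^2)^q$, the event $G$ implies*

$$M\le1+4\beta^{-2}\log(1/\varepsilon),\qquad \#(\Lambda_M\setminus S)<q,\qquad \|x-x^M\|<\frac{1+\xi}{\sigma}\,\varepsilon\|f\|.\tag{4}$$

*If the last bound is at most $x_{\min}/\sqrt2$, then also $\widehat S=S$.*

Let $\eta=\operatorname{Prob}\{\max_j\|\varphi_j\|^2>3/2\}$. It vanishes for Bernoulli matrices and is at most $2de^{-N/24}$ for Gaussian matrices. This term is absent from Theorem 1. It enters because we also prove termination, which uses the decrease in (2).

**Corollary 1.** *(i) Let $\Phi$ be admissible of order $k<d$, and let $z=0$. Put $\varepsilon=x_{\min}/(3\|x\|_1)$. With probability at least*

$$1-\eta-e^{-C_4N}-(d-k)\,p_\varepsilon\big(C_3N/(4k)\big),$$

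*Rule A returns $S$ within $1+16k\log(1/\varepsilon)$ iterations.*

*(ii) Let $\Phi$ be admissible of order $2k\le d$. There are $C,c>0$, depending only on $C_3,C_4$, with the following property. If $\varepsilon\in(0,1)$ and*

$$N\ge Ck\big[\log(ed/k)+\log\log(e/\varepsilon)\big],$$

*then, with probability at least $1-\eta-2e^{-cN}$, the condition $\|z\|\le\varepsilon\|f\|/2$ implies*

$$M\le1+43k\log(1/\varepsilon),\qquad \|x-x^M\|<3\varepsilon\|f\|.$$

*If in addition $5\varepsilon\|f\|\le x_{\min}$, then $\widehat S=S$.*

To prove these results, we need some terminology and two lemmas. Fix $f\neq0$, $\beta>0$, $\varepsilon\in(0,1)$ and a nonempty index set $I$. In a run on a set containing $I$, call a time $t$ *regular* if, for every $l\le t$,

$$\rho_l\ge\varepsilon\|f\|,\qquad \max_{j\in I\cup\Lambda_l}|\langle r_l,\varphi_j\rangle|\ge\beta\rho_l,\qquad \|\varphi_j\|^2\le3/2\ \text{ for } j\in\Lambda_l.$$

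Regularity of $t$ depends only on $f$, the columns in $I$ and the first $t$ iterations. By (3), the regular times form a finite initial segment. The *capture set* of the run is

$$B=\{\psi\in\mathbb R^N:\ |\langle\psi,r_t\rangle|\ge\mu_t\text{ for some regular }t\}.$$

The first lemma replaces the union bound over iterations used in [2,9].

**Lemma 1.** *Let $B$ be the capture set of a deterministic run. Let $g$ be a random vector with the tail bound (M3), and let $w$ be a fixed vector with $\|w\|\le\omega<\beta$. Then*

$$\operatorname{Prob}\{w+g\in B\}\le p_\varepsilon\big(C_3N(\beta-\omega)^2\big).$$

**Proof of Lemma 1:** Put $\beta'=\beta-\omega$ and $\lambda=C_3N\beta'^2$. We may assume $\lambda\ge3$, since otherwise the bound exceeds one. Set $h=(43\lambda)^{-2}$ and $\tau_t=\log(\rho_0/\rho_t)$. On the regular times, $\tau_t$ is strictly increasing and at most $\log(1/\varepsilon)$. Partition these times into the classes

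$$J_{n,i}=\{t:\ 2^n\beta\rho_t\le\mu_t<2^{n+1}\beta\rho_t,\ \ ih\le\tau_t<(i+1)h\},\qquad n,i\ge0.$$

Fix a nonempty class $J=J_{n,i}$ and let $a=\min J$. For $t<t'$ in $J$, Theorem 2 and (3) give

$$\|r_t-r_{t'}\|^2\le(4+32\cdot2^n)\rho_t(\rho_t-\rho_{t'})\le36\cdot2^n\rho_a^2(\tau_{t'}-\tau_t).\tag{5}$$

We apply dyadic chaining. Divide $[ih,(i+1)h)$ into $2^l$ equal half-open intervals. Let $\pi_l(t)$ be the least element of $J$ whose $\tau$-value lies in the same interval as $\tau_t$. Then $\pi_0(t)=a$, and $\pi_l(t)=t$ for large $l$.

For $l\ge1$, there are at most $2^l$ vectors $v=r_{\pi_l(t)}-r_{\pi_{l-1}(t)}$. By (5), each has norm at most $\Delta_l=6\rho_a(2^nh\,2^{1-l})^{1/2}$. By (M3), the inequalities $|\langle g,v\rangle|\le\Delta_l\beta'\sqrt{l2^n}$ hold for all these vectors and all $l$, except with probability at most

$$\sum_{l\ge1}2^{l+1}e^{-l2^n\lambda}\le5e^{-2^n\lambda}.$$

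Since $\sum_{l\ge1}\sqrt{l2^{1-l}}<7$, they imply

$$\max_{t\in J}|\langle g,r_t-r_a\rangle|\le42\cdot2^n\beta'\rho_a\sqrt h.$$

Suppose also that $|\langle w+g,r_t\rangle|\ge\mu_t$ for some $t\in J$. Then

$$|\langle g,r_t\rangle|\ge2^n\beta'\rho_t\ge2^n\beta'\rho_a(1-\sqrt h).$$

Therefore $|\langle g,r_a\rangle|\ge2^n\beta'\rho_a(1-1/\lambda)$. By (M3), this has probability at most $2e^{-4^n(\lambda-2)}$.

The sum of $5e^{-2^n\lambda}+2e^{-4^n(\lambda-2)}$ over $n\ge0$ is $O(e^{-\lambda})$. At most $1+43^2\lambda^2\log(1/\varepsilon)$ values of $i$ occur, and the lemma follows. $\square$

The arguments of [2,9] compare the full run with the run on $S$, so they end at the first wrong selection. The next lemma continues the comparison through any number of wrong selections.

**Lemma 2.** *Fix $f$ and the columns in $I$, and let $Q$ be disjoint from $I$. For $j\in Q$, let $\varphi_j=w_j+g_j$, where the $w_j$ are fixed, $\|w_j\|\le\omega<\beta$, and the $g_j$ are independent and satisfy (M3). Let $A_Q$ be the event that the run on $I\cup Q$ selects every $j\in Q$ at a regular time. Then*

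$$\operatorname{Prob}(A_Q)\le p_\varepsilon\big(C_3N(\beta-\omega)^2\big)^{\#Q}.$$

**Proof of Lemma 2:** Let $\nu_j$ be the law of $\varphi_j$. We prove the following claim by induction on $\#R$.

*Let $R\subset Q$ and fix the columns in $Q\setminus R$. For $j\in R$, let $p_j\ge0$ and let $\Omega_j\subset\mathbb R^N$ be a Borel set containing $0$. Suppose that, for every choice of columns in $\prod_{i\in R}\Omega_i$, the resulting capture set satisfies $\nu_j(B\cap\Omega_j)\le p_j$ for all $j\in R$. Then*

$$\operatorname{Prob}\{\text{every }j\in R\text{ has }\varphi_j\in\Omega_j\text{ and is selected at a regular time}\}\le\prod_{j\in R}p_j.$$

By Lemma 1, the case $R=Q$, $\Omega_j=\mathbb R^N$ gives the result. The case $R=\emptyset$ is trivial.

For the induction step, consider the *reference run* in which all columns in $R$ are zero. Denote its residuals by $r_t^0$. It never selects an index of $R$ at a regular time.

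For $j\in R$ and $\psi\in\mathbb R^N$, let $t$ be the first regular time of the reference run at which $\psi$, placed in position $j$, would be preferred to the selected column. Define

$$K_j(\psi)=\big(t,\,-|\langle\psi,r_t^0\rangle|,\,j\big),$$

and put $K_j(\psi)=\infty$ if there is no such time. Order these *keys* lexicographically. Finite keys of different indices are distinct, and $K_j(0)=\infty$.

The set $\{K_j<\infty\}$ lies in the capture set of the reference run. Hence $\nu_j(\Omega_j\cap\{K_j<\infty\})\le p_j$. Restrict $\nu_j$ to this intersection, take its image under $K_j$, and add an atom at $\infty$ to obtain a measure $\bar\nu_j$ of total mass exactly $p_j$.

The actual run follows the reference run until it first selects an index of $R$. On the event in the claim, this index $j$ has the least key, and that key is finite. Fix $\varphi_j=\psi\in\Omega_j$ with finite key $K=K_j(\psi)$, whose time is $t$. For $i\in R\setminus\{j\}$, put $\Omega_i'=\Omega_i\cap\{K_i>K\}$. These sets contain $0$.

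Any run with $\varphi_i\in\Omega_i'$ for all such $i$ agrees with the reference run for $t$ iterations and then selects $j$. It has the same values $\mu_l$ for $l<t$, and $\mu_t=|\langle\psi,r_t^0\rangle|$. Its capture set $B$ therefore contains $\{K_i<K\}$. Consequently,

$$\nu_i(B\cap\Omega_i')\le p_i-\nu_i(\Omega_i\cap\{K_i<K\})=\bar\nu_i\big((K,\infty]\big).$$

By the induction hypothesis and Fubini's theorem, the probability in the claim is at most

$$\sum_{j\in R}\int_{K<\infty}\ \prod_{i\in R\setminus\{j\}}\bar\nu_i\big((K,\infty]\big)\,d\bar\nu_j(K).$$

The $j$th term is the measure, under $\bigotimes_i\bar\nu_i$, of the set where coordinate $j$ is finite and strictly least. These sets are disjoint, so the sum is at most $\prod_jp_j$. $\square$

**Proof of Theorem 3:** Take $I=S$ and condition on $\Phi_S$, which fixes $f$. We may assume $f\ne0$, since this holds on $G$.

Suppose that the full run selects $q$ distinct wrong indices at regular times. Let $Q$ consist of the first $q$ of them. Up to the last of these selections, the full run agrees with the run on $S\cup Q$, so $A_Q$ occurs. Lemma 2 with $\omega=0$ gives, for any $\beta>0$,

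$$\operatorname{Prob}\{q\text{ distinct indices outside }S\text{ are selected at regular times}\}\le\binom{d-k}{q}p_\varepsilon(C_3N\beta^2)^q.\tag{6}$$

Assume that $G$ holds. Let $t<M$ satisfy $\#(\Lambda_t\setminus S)<q$, and put $T=S\cup\Lambda_t$. The vector $r_t-z$ lies in the range of $\Phi_T$, and $\|z\|\le\xi\rho_t$. The projection of $r_t$ onto this range thus has norm at least $\sqrt{1-\xi^2}\,\rho_t$. Hence

$$\|\Phi_T^{\mathsf T}r_t\|_\infty\ge\frac{\sigma\sqrt{1-\xi^2}}{\sqrt{\#T}}\,\rho_t\ge\beta\rho_t.$$

The same holds at all earlier times, so $t$ is regular.

Outside the event in (6), a $q$th wrong index therefore cannot be selected at a time $t<M$, and all such times are regular. The bound on $M$ follows from (3). Moreover,

$$\sigma\|x-x^M\|\le\|r_M-z\|<(1+\xi)\varepsilon\|f\|.$$

Finally, for $i\in S$ and $j\notin S$, we have $|x_i^M|-|x_j^M|\ge x_{\min}-\sqrt2\,\|x-x^M\|$. This proves the assertion about $\widehat S$. $\square$

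**Proof of Corollary 1:** For (i), take $q=1$, $\sigma=1/2$ and $\xi=0$. On $G$, we have $\|f\|\le\sqrt{3/2}\,\|x\|_1$. Thus (4) gives $\Lambda_M\subset S$ and $\|x-x^M\|<x_{\min}$, which force $\Lambda_M=S$.

For (ii), take $q=k$ and $\sigma=\xi=1/2$, so that $\beta^2\ge3/(32k)$. If $C$ is large, the singular value condition fails with probability at most $(ed/k)^ke^{-C_4N}\le e^{-cN}$. With $\lambda=C_3N\beta^2$, a large $C$ also ensures $(ed/k)p_\varepsilon(\lambda)\le e^{-\lambda/2}$. The bound in (6) is then at most $e^{-k\lambda/2}\le e^{-cN}$. $\square$

## 4. Sharp Thresholds for the RMP

In this section $z=0$, and *with high probability* means with probability tending to one. Except in Theorem 6, we assume

$$k\to\infty,\qquad D:=\log(d/k)\to\infty,\qquad \frac{N}{kD}\to\alpha\in(0,\infty),\qquad \log\log(e/\varepsilon)=o(D),\tag{7}$$

and we put $q=\lceil k/D\rceil=o(k)$. For example, if $k=d^\gamma$ with $0<\gamma<1$, then (7) allows tolerances as small as $\exp(-d^{o(1)})$.

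**Theorem 4.** *Assume (7).*

*(i) Let $\alpha>2$ and let $\Phi$ be Gaussian or Bernoulli. For every sequence of signals, with high probability,*

$$M\le1+(4+o(1))k\log(1/\varepsilon),\quad \#(\Lambda_M\setminus S)<q,\quad \|x-x^M\|\le(1+o(1))\varepsilon\|x\|.\tag{8}$$

*If $\varepsilon\le x_{\min}/(2\|x\|)$, then also $\widehat S=S$ with high probability.*

*(ii) Let $\alpha<2$, let $\Phi$ be Gaussian and let $x$ be flat. With high probability, $\#(\Lambda_M\cap S)<q$ and*

$$\|x-x^m\|\ge(1-o(1))\|x\|\qquad\text{for all }m\le M.$$

*If $\log\log k=o(D)$, this error bound holds simultaneously for all $m\ge0$.*

Under the last condition, no stopping rule gives an accurate iterate for flat signals below the threshold. Other coefficient profiles need fewer measurements at fixed accuracy.

**Theorem 5.** *Assume (7) with $\varepsilon$ fixed. Let the nonzero entries of $x$ be independent copies of a fixed random variable $X$, independent of $\Phi$, with $\mathbb EX^2<\infty$ and $\operatorname{Prob}\{X=0\}=0$. Put*

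$$\Theta=\sup_{u>0}u^{-2}\,\mathbb E\big[X^2\mathbf 1_{\{|X|\le u\}}\big]\in(0,1].$$

*(i) If $\alpha>2\Theta$ and $\Phi$ is Gaussian or Bernoulli, then (8) holds with high probability.*

*(ii) If $\alpha<2\Theta$ and $\Phi$ is Gaussian, there is $c>0$, depending only on $\alpha$ and the law of $X$, such that with high probability $\|x-x^m\|\ge c\|x\|$ for all $m\le M$. If $\log\log k=o(D)$, this holds for all $m\ge0$.*

For normal coefficients, as in the experiments of [9], $2\Theta\approx0.43$. Theorem 5 concerns approximation and does not assert exact support recovery. Thresholds on this scale that depend on the law of $X$ were obtained earlier by Takeuchi [12] for Bayesian approximate message passing. That algorithm uses the law of $X$, whereas the RMP does not.

Our last result shows that Rule A cannot reach the threshold of Theorem 4 when $k$ is a power of $d$.

**Theorem 6.** *Let $k\to\infty$, $k\le d/2$ and $N/(k\log d)\to\alpha\in(0,\infty)$.*

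*(i) If $\alpha>2$, $\Phi$ is Gaussian or Bernoulli, and $\log\log(e\|x\|/x_{\min})=o(\log d)$, then Rule A returns $S$ with high probability.*

*(ii) If $\alpha<2$, $\Phi$ is Gaussian and $x$ is flat, then Rule A fails with high probability.*

We first record two standard facts about random matrices. Let $H$ be the event that

$$\|\Phi_T^{\mathsf T}\Phi_T-\mathrm{Id}\|\le\delta\qquad\text{for all }T\supset S\text{ with }\#T\le k+q.$$

For Gaussian and Bernoulli matrices, a unit vector $v$ and $0<u\le1/2$, we have $\operatorname{Prob}\{|\|\Phi v\|^2-1|>u\}\le2e^{-Nu^2/6}$ [13]. Apply this with $u=\delta/2$ on a $1/4$-net of each relevant sphere. This gives

$$\operatorname{Prob}(H^c)\le2\binom dq9^{k+q}e^{-N\delta^2/24}.$$

Under (7), $k+q\log(ed/q)=o(N)$. We may therefore fix a positive sequence $\delta\to0$ for which $H$ holds with high probability. The same is true with $q=1$ in the setting of Theorem 6. On $H$, all squared column norms are at most $1+\delta$, and $\|f\|=(1+o(1))\|x\|$.

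The second fact is a form of the classical inradius estimate for Gaussian polytopes.

**Lemma 3.** *Assume (7) and let $\Phi$ be Gaussian. There is a deterministic $\beta=(1-o(1))\sqrt{2D/N}$ such that, with high probability,*

$$\max_{j\notin S}|\langle u,\varphi_j\rangle|\ge\beta\|u\|\qquad\text{for all }u\in\mathbb R^N.\tag{9}$$

**Proof of Lemma 3:** Put $n=\lfloor(d-k)/N\rfloor$, so that $\log n=(1-o(1))D$. Choose $N$ disjoint blocks of $n$ columns outside $S$. Multiply them by $\sqrt N$ to form a standard Gaussian matrix $\Gamma$. Let $V$ be the set of vectors with exactly one nonzero entry, equal to $\pm N^{-1/2}$, in each block.

Gordon's inequality [14] states that, for a compact set $V$ of unit vectors and a standard Gaussian vector $g$,

$$\mathbb E\min_{\|u\|=1}\max_{v\in V}\langle u,\Gamma v\rangle\ge\mathbb E\max_{v\in V}\langle g,v\rangle-\sqrt N.$$

Here the right side is $(1-o(1))\sqrt{2ND}$. The min–max is a $1$-Lipschitz function of $\Gamma$. By Gaussian concentration, it falls more than $\sqrt N$ below its mean with probability at most $e^{-N/2}$. Since $\langle u,\Gamma v\rangle\le N\max_{j\notin S}|\langle u,\varphi_j\rangle|$, we obtain (9). $\square$

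Both lower bounds under (7) come from the next lemma. Its proof applies Lemma 2 to the correct indices, after a second-moment change of measure.

**Lemma 4.** *Assume (7) and let $\Phi$ be Gaussian. Let $U\subset S$ be deterministic and nonempty, and put $\kappa=\|x_U\|^2/\|x_U\|_\infty^2$. Suppose that $\liminf\kappa/k>\alpha/2$. Then, with high probability, $\#(\Lambda_M\cap U)<q$ and*

$$\|x-x^m\|\ge\|x_U\|-o(\|x\|)\qquad\text{for all }m\le M.\tag{10}$$

*If $\log\log k=o(D)$, then (10) holds with high probability for all $m\ge0$.*

**Proof of Lemma 4:** Take $I=\{1,\dots,d\}\setminus U$ and $\beta$ from Lemma 3. Condition on $\Phi_I$ and on $y=\Phi_Ux_U$, which together fix $f$. Let $F$ be the event that (9) holds and $\|y\|\le(1+\delta)\|x_U\|$. It is determined by the conditioning and has high probability.

On $F\cap H$, every time $t<M$ is regular, and $M$ is finite. If $\#(\Lambda_M\cap U)\ge q$, then $A_Q$ occurs for the set $Q$ of the first $q$ distinct indices selected from $U$.

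Fix conditioning values in $F$ and a set $Q\subset U$ with $\#Q=q$. Under the conditional law $\mathbb P$, the column $\varphi_j$, $j\in Q$, has mean $w_j=x_jy/\|x_U\|^2$. Thus

$$\|w_j\|\le\omega:=(1+\delta)/\sqrt\kappa.$$

The rows of $\Phi_Q$ are independent Gaussian vectors with covariance $N^{-1}(\mathrm{Id}-vv^{\mathsf T})$, where $v=x_Q/\|x_U\|$. Put $\zeta=\|v\|^2\le q/\kappa=o(1)$.

Let $\mathbb P'$ be the Gaussian law with the same means and independent entries of variance $1/N$. The hypothesis on $\kappa$ gives $\limsup\omega/\beta<1$, so $N(\beta-\omega)^2/2\ge c_1D$ for some $c_1>0$. By Lemma 2 and (7), $\mathbb P'(A_Q)\le e^{-c_1Dq/2}$ for large $k$.

In each row, the two laws differ in a single direction, where the ratio of the variances is $1-\zeta$. A Gaussian integral gives

$$\int(d\mathbb P/d\mathbb P')^2\,d\mathbb P'=(1-\zeta^2)^{-N/2}\le e^{N\zeta^2}.$$

By the Cauchy–Schwarz inequality and $\binom kq\le(eD)^q$,

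$$\sum_Q\mathbb P(A_Q)\le\left[eD\exp\left(-\frac{c_1D}4+\frac{Nq}{2\kappa^2}\right)\right]^q.$$

This tends to zero, because $Nq/\kappa^2=O(Dq/k)=o(D)$. Hence $\#(\Lambda_M\cap U)<q$ with high probability. In that case $\|x_{U\setminus\Lambda_M}\|^2\ge(1-q/\kappa)\|x_U\|^2$, which proves (10).

If $\log\log k=o(D)$, we may apply the preceding argument with $\varepsilon=1/k$. On $F\cap H$, inequality (3) holds at all times, so

$$\sum_{l\ge M}\mu_l\le4\rho_M/\beta=O(\|f\|/\sqrt k).$$

For $m>M$, (2) gives $\|\widehat f_m\|\ge\|f\|/2$ and

$$(s_m-1)\|\widehat f_m\|^2=\theta_m^2-\theta_m\langle\varphi_{i_m},\widehat f_m\rangle.$$

Thus $|s_m-1|=O(\mu_{m-1}/\|f\|)$, and $\sum_{m>M}|s_m-1|=o(1)$. All products of consecutive factors $s_m$ with $m>M$ are therefore at most $2$ in modulus. For every $m$, the part of $x^m$ outside $\Lambda_M$ has norm at most $2\sum_{l\ge M}\mu_l=o(\|x\|)$. This extends (10) to all $m$. $\square$

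**Proof of Theorem 4:** For (i), apply Theorem 3 with $\sigma^2=1-\delta$ and $\xi=0$. Then $H\subset G$ for large $k$, and $\lambda=N\beta^2/2=(\alpha/2+o(1))D$. The exceptional probability is at most

$$\left(\frac{ed}q\,p_\varepsilon(\lambda)\right)^q=\exp\big(-q(\alpha/2-1-o(1))D\big)\to0.$$

Now (4) gives (8), and the assertion about $\widehat S$ follows from Theorem 3.

For (ii), apply Lemma 4 with $U=S$ and $\kappa=k$. $\square$

**Proof of Theorem 5:** Realize the nonzero entries as the first $k$ terms of one independent sequence. Let $b_1\ge\dots\ge b_k$ be their magnitudes, and put $b_j=0$ for $j>k$. By the strong law of large numbers and the Glivenko–Cantelli argument for monotone functions, almost surely

$$\sup_{u\ge0}\left|\frac1k\sum_{j}b_j^2\mathbf 1_{\{b_j\le u\}}-\mathbb E\big[X^2\mathbf 1_{\{|X|\le u\}}\big]\right|\to0.\tag{11}$$

Fix such a realization. Then $\|x\|^2/k\to\mathbb EX^2$, and $\sum_{j\le n}b_j^2=o(k)$ whenever $n=o(k)$.

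For (i), work on $H$ and put $n=\lceil\delta k\rceil$. Let $t<M$ satisfy $\#(\Lambda_t\setminus S)<q$. All estimates below are uniform in such $t$. With $T=S\cup\Lambda_t$,

$$\|\Phi_T^{\mathsf T}r_t-(x-x^t)_T\|\le\delta\|x-x^t\|\le\frac{\delta\rho_0}{\sqrt{1-\delta}}\le C\delta\sqrt k.$$

If $t+n\le k$, at least $n$ of the $t+n$ largest entries of $x$ have not been selected. At one of them, the vector on the left has modulus at most $C\delta\sqrt{k/n}\le C\sqrt\delta$. Hence

$$\mu_t\ge\max_{j\in S}|\langle r_t,\varphi_j\rangle|\ge b_{t+n}-C\sqrt\delta.\tag{12}$$

This is trivial if $t+n>k$. Apply (12) at all earlier times, and use (2), $\sum_jb_j=O(k)$ and (11). We get

$$\begin{aligned}\rho_t^2&\le(1+\delta)\|x\|^2-(1-\delta)\sum_{j=n}^{t+n-1}\big(b_j^2-2C\sqrt\delta\,b_j\big)\\&\le\sum_{j\ge t+n}b_j^2+o(k)\le\Theta k\,b_{t+n}^2+o(k).\end{aligned}$$

Since $\varepsilon$ is fixed and $t<M$, the ratio $\rho_t^2/k$ is bounded away from zero. Therefore (12) yields

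$$\max_{j\in S}|\langle r_t,\varphi_j\rangle|\ge(1-o(1))\frac{\rho_t}{\sqrt{\Theta k}}.$$

Every such $t$ is thus regular for $I=S$ and a deterministic $\beta=(1-o(1))(\Theta k)^{-1/2}$. Here $N\beta^2/2=(\alpha/(2\Theta)+o(1))D$, so the bound in (6) tends to zero. The conclusion of the proof of Theorem 3, together with $\Theta\le1$, gives (8).

For (ii), choose $u$ with $u^{-2}\mathbb E[X^2\mathbf 1_{\{|X|\le u\}}]>\alpha/2$, and put $U=\{j\in S:|x_j|\le u\}$. By (11), $\liminf\kappa/k>\alpha/2$, and $\|x_U\|/\|x\|$ has a positive limit. Lemma 4 applies. $\square$

**Proof of Theorem 6:** For (i), apply Theorem 3 with $q=1$, $\sigma^2=1-\delta$, $\xi=0$ and $\varepsilon=x_{\min}/(2\|x\|)$. The exceptional probability is at most $d^{1-\alpha/2+o(1)}$. Thus, with high probability, $\Lambda_M\subset S$ and $\|x-x^M\|<x_{\min}$, so $\Lambda_M=S$.

For (ii), normalize $|x_j|=1$ on $S$. Condition on $\Phi_S$, assuming $\|\Phi_S^{\mathsf T}\Phi_S-\mathrm{Id}\|\le\delta$, and consider the run on $S$. Put $n=\lceil\sqrt\delta\,k\rceil=o(k)$. For $t\le n$, at least $k-n$ indices are unselected, so $\rho_t^2\ge(1-\delta)(k-n)$. By (2),

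$$(1-\delta)\sum_{t<n}\mu_t^2\le\rho_0^2-\rho_n^2\le n+2\delta k=(1+o(1))n.$$

Some $t<n$, determined by $\Phi_S$, therefore satisfies $\mu_t\le(1+o(1))\rho_t/\sqrt k$. The remaining columns are independent of $r_t$. With high probability,

$$\max_{j\notin S}|\langle r_t,\varphi_j\rangle|=(1+o(1))\rho_t\sqrt{\frac{2\log d}N}=\big(\sqrt{2/\alpha}+o(1)\big)\frac{\rho_t}{\sqrt k}>\mu_t.$$

The full run must then select a wrong index within its first $n<k$ iterations, and Rule A fails. $\square$

## 5. Conclusions

We have shown that a limited number of wrong selections does not prevent the RMP from recovering a fixed sparse signal. For admissible matrices of order $2k$ with squared column norms at most $3/2$, stopping by the residual reduces the number of measurements from $O(k\log(Ld))$ to $O(k\log(ed/k)+k\log\log(e/\varepsilon))$. It also improves the exponent of the failure probability from order $N/k$ to order $N$. In the regime (7), the worst-case noiseless Gaussian threshold is $2k\log(d/k)$.

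Two questions remain open. Our support guarantees, unlike those for BP, depend doubly logarithmically on $\|x\|/x_{\min}$, and we do not know whether this is necessary. Also, our lower bounds use the Gaussian law, and we have not proved them for Bernoulli matrices.
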